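# Sharp Bounds for the Integer L-Shaped Method with Randomly Perturbed First-Stage Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The integer L-shaped method of Laporte and Louveaux is finite, but with $n$ binary first-stage variables it may need $2^n$ evaluations of the recourse function, and as many integer optimality cuts. In this paper, its best-bound version is analyzed when the first-stage costs are independent with densities at most $\phi$, and the recourse function lies within $\gamma$ of a convex lower bound used by the method. For arbitrary first-stage constraints, the expected number of evaluations is at most $\sum_k\binom nk(2\phi\gamma)^k/k!\le e^{2\sqrt{2n\phi\gamma}}$, and the sum is attained when $2\phi\gamma\le1$. If the root gap is at most $G$, the expected number of nodes is at most $1+2ne^{4\pi\sqrt{n\phi G}}$, whatever the number of constraints or scenarios. For fixed complete recourse with bounded moments, bounded costs and densities, and a fixed number of first-stage knapsack constraints, it is $\exp(O(n^{2/3}))$. The exponent $2/3$ is best possible for the method.

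Key words: Stochastic integer programming, L-shaped method, branch-and-cut, smoothed analysis.

## Résumé

On étudie la méthode « L-shaped » en nombres entiers, avec sélection de la meilleure borne, lorsque les coûts des $n$ variables binaires de première période sont indépendants et de densités bornées. Pour un recours fixe et complet à moments bornés, le nombre moyen d'évaluations du recours est $\exp(O(\sqrt n))$. Si de plus les coûts sont bornés et si la première période ne comporte qu'un nombre fixe de contraintes de sac à dos, la taille moyenne de l'arbre est $\exp(O(n^{2/3}))$. Ces deux exposants sont optimaux pour la méthode.

Mots-clés : Programmation stochastique en nombres entiers, méthode « L-shaped », analyse lissée.

## 1. Introduction

Laporte and Louveaux (1993) proved that a two-stage stochastic program with $n$ binary first-stage variables can be solved by a finite branch-and-cut procedure, provided that its expected recourse function is computable and bounded below. Their proof assigns one optimality cut to each feasible first-stage solution. The resulting guarantee is that of complete enumeration: $2^n$ evaluations of the recourse function, and a tree of comparable size.

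Much has since been done to strengthen the cuts. Angulo, Ahmed and Dey (2016) postpone exact evaluations until the continuous cuts are satisfied, and derive cuts from all previously evaluated solutions. Lagrangian cuts were developed by Zou, Ahmed and Sun (2019) and by Chen and Luedtke (2022), and cuts based on Hamming disjunctions by Fang, Byeon and Yang (2026). Van der Laan and Romeijnders (2024) and Deng and Xie (2024) obtain convergence for general mixed-integer first stages. As far as we know, none of these studies gives a subexponential bound for general integer recourse. When the recourse function is available only through its values and a lower bound, no such bound exists in the worst case (see Section 6).

A second line of research considers deterministic programs with random data. The isolation lemma of Mulmuley, Vazirani and Vazirani (1987), in the form given by Beier and Vöcking (2006), applies to independent costs with densities at most $\phi$. It states that a second solution lies within $\gamma$ of the optimum with probability at most $2n\phi\gamma$. Röglin and Teng (2009) extend it to further solutions. For branch-and-bound, Dey, Dubey and Molinaro (2023) obtain polynomial trees on random packing problems with a fixed number $m$ of constraints. The closest result to ours is due to Borst, Dadush, Huiberts and Tiwari (2023). For binary programs with independent, suitably normalized log-concave columns, they bound the tree size in probability by $n^{O(m)}e^{2\sqrt{2nG}}$, where $G$ bounds the integrality gap. In a stochastic program, the number of rows grows with the number of scenarios, and the factor $n^{O(m)}$ soon exceeds $2^n$.

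Our purpose is to sharpen the finiteness theorem of Laporte and Louveaux into quantitative bounds. The method remains exact for every cost vector. The bounds hold in expectation over independent first-stage costs with densities at most $\phi$, and no other data are perturbed. There are three results.

1. If the recourse function is within $\gamma$ of its convex lower bound, the expected number of exact evaluations is at most $\sum_k\binom nk(2\phi\gamma)^k/k!$. This is the exact worst case when $2\phi\gamma\le1$.
2. If the root gap is at most $G$, the expected tree size is at most $1+2ne^{4\pi\sqrt{n\phi G}}$, for every rule that selects a fractional branching variable. The constant in the exponent is larger than that of Borst et al., but the number of constraints no longer appears.
3. For fixed complete recourse with bounded moments, bounded costs, fixed $\phi$ and a fixed number of first-stage knapsack constraints, no assumption on either gap is needed. The expected tree size is $\exp(O(n^{2/3}))$, and there are instances on which the method needs $\exp(\Omega(n^{2/3}))$ nodes.

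We count recourse evaluations and nodes. We do not bound the work of one evaluation, or of solving one continuous relaxation.

Section 2 gives the model. Section 3 states the method and bounds the number of cuts, and Section 4 bounds the tree. Fixed complete recourse is treated in Section 5. The examples of Section 6 provide the lower bounds.

## 2. Two-Stage Stochastic Programs with Perturbed Costs

Let $\overline X\subseteq[0,1]^n$ be a polytope such that $X=\overline X\cap\{0,1\}^n$ is nonempty. The problem is

$$z^*=\min\{cx+Q(x)\mid x\in X\},\tag{1}$$

where

$$Q(x)=E_\xi\min_y\{qy\mid Wy=h-Tx,\ y\in Y\}.\tag{2}$$

The vector $\xi=(q,h,T)$ may be discrete or continuous, and $Y$ may contain integrality restrictions. We omit transposes in scalar products, and $\|\cdot\|$ is the Euclidean norm. The form (2) is not used in the proofs of Sections 3 and 4.

**Assumption 1.** The value $Q(x)$ is finite and computable for each $x\in X$.

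**Assumption 2.** A continuous convex function $R$ on $[0,1]^n$ is available, with $R\le Q$ on $X$, and the convex programs (5) below can be solved exactly.

Let $L$ be the minimum of $R$ on $[0,1]^n$, and let $\gamma$ be any number such that

$$Q(x)\le R(x)+\gamma\qquad(x\in X).\tag{3}$$

The method does not need to know $\gamma$. When $R$ is constant, Assumptions 1 and 2 are those of Laporte and Louveaux. The usual choice, which they also discuss, is the expected value of the continuous relaxation of the second stage.

**Assumption 3.** The costs $c_1,\dots,c_n$ are independent, and each has a density bounded by $\phi$. The data $\overline X$, $Q$ and $R$ do not depend on $c$.

For instance, each $c_i$ may be an arbitrary nominal cost plus an independent uniform error on an interval of length $1/\phi$. The vector $c$ is drawn before the problem is solved. The symbols $E$ and $P$ without subscript refer to this draw, unless otherwise stated.

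Finally, define the root bound

$$z_0=\min\{cx+R(x)\mid x\in\overline X\}.$$

We call $z^*-z_0$ the *root gap*. It depends on $c$.

## 3. The Integer L-Shaped Method with Best-Bound Selection

For a solution $x^r\in X$, the integer optimality cut of Laporte and Louveaux is

$$\theta\ge Q(x^r)-\big(Q(x^r)-L\big)\,\|x-x^r\|_1.\tag{4}$$

It is linear on $[0,1]^n$ because $x^r$ is binary. Its right-hand side equals $Q(x^r)$ at $x^r$, and is at most $L$ whenever $\|x-x^r\|_1\ge1$.

A node of the tree fixes some variables to 0 or 1. Its *current problem* is

$$\min\{cx+\theta\mid x\in\overline X,\ \theta\ge R(x),\ \text{the fixings of the node, the cuts (4) generated so far}\}.\tag{5}$$

When $\xi$ has finite support and $R$ is the continuous relaxation, (5) is a linear program. It can be solved with feasibility cuts and the continuous cuts of Van Slyke and Wets (1969). These cuts are not included in our counts.

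Each pendant node records the value and the solution obtained when its current problem was last solved.

**Step 0:** Set $\overline z:=\infty$. Solve the current problem of the root, which is the only pendant node.

**Step 1:** Select a pendant node with the smallest recorded value $\ell$, and let $(x,\theta)$ be its recorded solution. If $\ell\ge\overline z$, stop.

**Step 2:** If $x$ is binary, go to Step 3. Otherwise, branch on any fractional component. Solve the current problems of the two children, replace the node in the list by its feasible children, and go to Step 1.

**Step 3:** Compute $Q(x)$. If $cx+Q(x)<\overline z$, make $x$ the incumbent and update $\overline z$. Add the cut (4) for $x$, solve the current problem of the node again, keep the node pendant, and go to Step 1. ■

This is the method of Laporte and Louveaux with two rules specified. Work is always done at a node of best bound, and the constraint $\theta\ge R(x)$ is enforced before $Q$ is evaluated, as in Angulo, Ahmed and Dey (2016). Branching and tie-breaking may depend on $c$ in any measurable way.

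Let $N_{\rm cut}$ be the number of executions of Step 3, which is both the number of evaluations and the number of cuts (4). Let $N_{\rm node}$ be the number of nodes created. The method solves $N_{\rm cut}+N_{\rm node}$ current problems. We first record the standard properties of best-bound search.

**Proposition 1.** Under Assumptions 1 and 2, the method stops with an optimal solution for every $c$. No solution is evaluated twice, and every point $x$ selected in Step 1 satisfies

$$cx+R(x)\le z^*.\tag{6}$$

**Proof.** Every $x'\in X$ belongs to exactly one pendant node, and $(x',Q(x'))$ satisfies all cuts (4). Taking $x'$ optimal shows that $\ell\le z^*$ in Step 1. This gives (6), and also $\overline z=z^*$ at termination.

Once $x$ has been evaluated, the pendant node containing $x$ has always been solved with the cut for $x$ present. If that node is selected with solution $x$, then $\ell\ge cx+Q(x)\ge\overline z$, and the method stops. Thus Step 3 is executed at most $|X|$ times. The tree has depth at most $n$, so the method is finite. ■

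**Proposition 2.** Under Assumptions 1 to 3,

$$E\,N_{\rm cut}\ \le\ \sum_{k=0}^n\binom nk\frac{(2\phi\gamma)^k}{k!}\ \le\ \exp\big(2\sqrt{2n\phi\gamma}\big).\tag{7}$$

**Proof.** By (3) and (6), all evaluated solutions belong to

$$V(c)=\Big\{x\in X\ \Big|\ cx+R(x)\le\min_{x'\in X}\big(cx'+R(x')\big)+\gamma\Big\}.$$

A set $V\subseteq\{0,1\}^n$ *shatters* $I\subseteq\{1,\dots,n\}$ if its projection on the coordinates in $I$ is all of $\{0,1\}^I$. By the lemma of Pajor (1985), $V$ shatters at least $|V|$ sets, the empty set included. Hence

$$E\,N_{\rm cut}\le\sum_I P\big(V(c)\text{ shatters }I\big).$$

Fix a set $I$ of size $k\ge1$, and condition on the costs outside $I$. We may suppose that $X$ shatters $I$, since the probability is otherwise zero. For $s\in\{0,1\}^I$, let

$$a(s)=\min\Big\{\sum_{j\notin I}c_jx_j+R(x)\ \Big|\ x\in X,\ x_I=s\Big\}.$$

If $V(c)$ shatters $I$, all the numbers $a(s)+c_Is$ lie in an interval of length $\gamma$. Thus $c_I$ belongs to the polyhedron

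$$U=\{u\in\mathbb R^I\mid a(s)-a(s')+u(s-s')\le\gamma\ \text{ for all }s,s'\in\{0,1\}^I\},$$

which does not depend on $c_I$.

Let $u,u'\in U$. Adding the inequality for $u$ and $(s,s')$ to that for $u'$ and $(s',s)$ gives $(u-u')(s-s')\le2\gamma$. Since $s-s'$ can be any sign vector, $\|u-u'\|_1\le2\gamma$. Therefore $(U-U)/2$ lies in the $\ell_1$-ball of radius $\gamma$. By the Brunn–Minkowski inequality (see Schneider, 2014),

$$\operatorname{vol}U\le\operatorname{vol}\frac{U-U}{2}\le\frac{(2\gamma)^k}{k!}.$$

The density of $c_I$ is at most $\phi^k$, which proves the first inequality in (7). With $t=2n\phi\gamma$, the sum is at most $\sum_kt^k/(k!)^2\le\big(\sum_kt^{k/2}/k!\big)^2=e^{2\sqrt t}$. ■

The term $k=1$ in (7) is the bound of the isolation lemma. The whole sum is $2^{o(n)}$ as soon as $\phi\gamma=o(n)$, and it is polynomial when $\phi\gamma=O((\log n)^2/n)$.

## 4. The Size of the Tree

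The points at which the method branches are fractional, so Proposition 2 does not count them. We use instead the following property of points taken from different branches. Call a subset of $[0,1]^n$ *separated* if any two of its points differ by 1 in some coordinate.

**Proposition 3.** Let $F:[0,1]^n\to\mathbb R\cup\{+\infty\}$ be a fixed lower semicontinuous function, not identically infinite, and let $G\ge0$. Let $S_G(c)$ be the largest size of a separated subset of

$$\Big\{x\ \Big|\ cx+F(x)\le\min_{x'}\big(cx'+F(x')\big)+G\Big\}.\tag{8}$$

If the $c_i$ are independent with densities at most $\phi$, then

$$E\,S_G(c)\le\exp\big(4\pi\sqrt{n\phi G}\big).$$

The proof places a unit mass around each point of a separated set and measures the total by a change of variables. This total is an integral of the same kind as the Wills functional (Hadwiger, 1975). Its Jacobian is controlled by Alexandrov's classical device of measuring the image of a gradient map.

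**Proof.** By compactness, the sets $\{c\mid S_G(c)\ge j\}$ are closed, so $S_G$ is measurable.

*(a) Smoothing.* Fix $\beta>0$ and $\eta>0$. Define $H_0(p)=\max_x\{px-\beta F(x)\}$ for $p\in\mathbb R^n$. This function is convex, and it is nondecreasing and 1-Lipschitz in each coordinate. Convolution with a smooth probability density of small support gives a smooth convex function $H$ such that $|H-H_0|\le\eta$ and $\nabla H\in[0,1]^n$ everywhere.

Set $p=-\beta c$ and $g=\beta G+2\eta$. If $x$ belongs to (8), then

$$H_0(p+u)\ge(p+u)x-\beta F(x)\ge H_0(p)+ux-\beta G.$$

Consequently,

$$H(p+u)\ge H(p)+ux-g\qquad(u\in\mathbb R^n).\tag{9}$$

*(b) A change of variables.* On the open cube $C=(-\frac12,\frac12)^n$, consider the probability density

$$\rho(w)=\prod_{i=1}^n2\cos^2(\pi w_i),$$

and let $\psi=-\ln\rho$. The gradient $\nabla\psi(w)=(2\pi\tan\pi w_i)_i$ is a diffeomorphism from $C$ onto $\mathbb R^n$. The Hessian of $\psi$ is diagonal, with positive entries $D_i(w)=2\pi^2/\cos^2(\pi w_i)$. Define

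$$\Lambda(w)=w+\nabla H\big(p+\nabla\psi(w)\big)\qquad(w\in C).$$

Let $x$ belong to (8). We first show that the image of $\Lambda$ contains $x+C$. The conjugate $\psi^*(u)=\sup_{w\in C}\{uw-\psi(w)\}$ is smooth, and $\nabla\psi^*$ is the inverse of $\nabla\psi$. For $y\in x+C$, inequality (9) gives

$$H(p+u)+\psi^*(u)-uy\ \ge\ H(p)-g+\psi^*(u)-u(y-x).$$

The right-hand side tends to infinity with $\|u\|$, because $y-x$ is an interior point of $C$. The left-hand side therefore has a minimizer $u$. At this point $y=\nabla H(p+u)+\nabla\psi^*(u)$, that is, $y=\Lambda(\nabla\psi^*(u))$.

Next, let $w$ be any point with $\Lambda(w)\in x+C$, and put $u=\nabla\psi(w)$. The convexity of $\psi$, the convexity of $H$ and (9) give, in this order,

$$\begin{aligned}\psi(\Lambda(w)-x)&\ge\psi(w)+u\big(\nabla H(p+u)-x\big)\\&\ge\psi(w)+H(p+u)-H(p)-ux\\&\ge\psi(w)-g.\end{aligned}$$

Thus $\rho(\Lambda(w)-x)\le e^g\rho(w)$. Since $\Lambda$ covers $x+C$, the change of variables inequality for smooth maps yields

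$$1=\int_{x+C}\rho(y-x)\,dy\le e^g\int_{\Lambda^{-1}(x+C)}\rho(w)\,|\det\Lambda'(w)|\,dw.$$

As $x$ ranges over a separated set, the cubes $x+C$ are disjoint, and so are their preimages. Summation gives

$$S_G(c)\le e^g\int_C\rho(w)\,|\det\Lambda'(w)|\,dw.\tag{10}$$

*(c) The expected Jacobian.* Let $\nabla_I^2H$ be the principal submatrix of the Hessian indexed by $I$. Expansion in principal minors gives

$$\det\Lambda'(w)=\sum_I\det\nabla_I^2H\big(p+\nabla\psi(w)\big)\prod_{i\in I}D_i(w).\tag{11}$$

All terms are nonnegative, and the term for $I=\emptyset$ is 1.

Fix $w$, a nonempty set $I$, and the components of $p$ outside $I$. The map $p_I\mapsto\nabla_IH(p+\nabla\psi(w))$ is the gradient of a smooth convex function. If it takes the same value at two points, the function is affine between them, and its Hessian is singular at both. The map is therefore injective on the open set where its Jacobian is nonzero. Its image lies in $[0,1]^I$, so

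$$\int_{\mathbb R^I}\det\nabla_I^2H\big(p+\nabla\psi(w)\big)\,dp_I\le1.$$

Since $p_I$ has density at most $(\phi/\beta)^{|I|}$, the expectation of this minor is at most $(\phi/\beta)^{|I|}$. Moreover, $2\cos^2(\pi w_i)D_i(w)=4\pi^2$, so that

$$\int_C\rho(w)\prod_{i\in I}D_i(w)\,dw=(4\pi^2)^{|I|}.$$

Taking expectations in (10), using (11), and letting $\eta$ tend to zero, we obtain

$$E\,S_G(c)\le e^{\beta G}\Big(1+\frac{4\pi^2\phi}{\beta}\Big)^n\le\exp\Big(\beta G+\frac{4\pi^2n\phi}{\beta}\Big).$$

Take $\beta=2\pi\sqrt{n\phi/G}$ if $G>0$, and let $\beta$ tend to infinity if $G=0$. ■

From now on, $S_G$ refers to the function $F$ equal to $R$ on $\overline X$ and to $+\infty$ elsewhere.

**Proposition 4.** Under Assumptions 1 to 3, for every $G\ge0$,

$$E\big[N_{\rm node}\,\mathbf 1\{z^*-z_0\le G\}\big]\le1+2n\exp\big(4\pi\sqrt{n\phi G}\big).$$

**Proof.** Suppose that $z^*-z_0\le G$. Call a node *terminal* if it is branched and neither of its children is branched. For each terminal node, take the point at which it was branched. By (6), these points belong to (8). The paths to two terminal nodes fix some variable to opposite values, so the points are separated. There are thus at most $S_G(c)$ terminal nodes.

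Every branched node lies on the path from the root to a terminal node, and such a path contains at most $n$ nodes. Each branching creates two nodes. Hence

$$N_{\rm node}\le1+2nS_G(c)\qquad\text{whenever }z^*-z_0\le G,\tag{12}$$

and Proposition 3 applies. ■

The same proof covers best-bound branch-and-bound for any feasible mixed 0–1 linear program whose relaxation has a finite value. It suffices to let $F(x)$ be the optimal cost of the continuous variables, whose costs need not be perturbed.

## 5. Programs with Fixed Complete Recourse

We now bound both gaps in terms of the data of (2). Let $Y$ be obtained from a rational polyhedron $\overline Y$ by requiring some variables to be integer. Let $W$ be a fixed rational matrix with $m_2$ rows, and assume complete recourse, that is, $\{Wy\mid y\in Y\}=\mathbb R^{m_2}$. Write

$$v(q,s)=\min\{qy\mid Wy=s,\ y\in Y\},\qquad\overline v(q,s)=\min\{qy\mid Wy=s,\ y\in\overline Y\}.$$

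In this section $R(x)=E_\xi\,\overline v(q,h-Tx)$, and the integrand is assumed to be integrable for all $x\in[0,1]^n$.

We use the proximity and sensitivity theorems of Cook, Gerards, Schrijver and Tardos (1986), the former of which also holds for mixed-integer programs. They provide a constant $\kappa$, depending only on $W$ and the constraint matrix of $\overline Y$, such that whenever the values are finite,

$$0\le v(q,s)-\overline v(q,s)\le\kappa\|q\|,\qquad|\overline v(q,s)-\overline v(q,s')|\le\kappa\|q\|\,\|s-s'\|.\tag{13}$$

The first relation shows that (3) holds with $\gamma=\kappa E_\xi\|q\|$. Proposition 2 then gives the following.

**Corollary 5.** Under Assumptions 1 to 3, with fixed complete recourse and arbitrary first-stage constraints,

$$E\,N_{\rm cut}\le\exp\Big(2\sqrt{2n\phi\kappa E_\xi\|q\|}\Big).$$

The bound does not depend on $T$, on $h$, or on the number of scenarios. ■

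To bound the tree, let $T_i$ be the $i$th column of $T$, and let $\tau$ be a finite number with

$$\kappa^2E_\xi\big[\|q\|^2\|T_i\|^2\big]\le\tau^2\qquad(i=1,\dots,n).$$

The matrix $M=\kappa^2E_\xi[\|q\|^2T^{\top}T]$ is positive semidefinite, with diagonal entries at most $\tau^2$. Put $\|u\|_M=\sqrt{uMu}$. By (13) and Jensen's inequality,

$$|R(x)-R(x')|\le\|x-x'\|_M.\tag{14}$$

We also restrict the first stage to $m\ge0$ knapsack constraints and bounded costs:

$$\overline X=\{x\in[0,1]^n\mid Ax\le b\},\qquad A\in\mathbb R_+^{m\times n},\quad b\in\mathbb R^m_+,\qquad|c_i|\le1\ \ (i=1,\dots,n).\tag{15}$$

The next proof uses the familiar technique of iterated randomized rounding in the null space of the constraints.

**Proposition 6.** Assume (3), (14) and (15). If a point $x^0\in\overline X$ attaining $z_0$ has $k$ fractional components, then

$$z^*-z_0\le G_k:=\gamma+\tau\sqrt k+2m(1+\tau).$$

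**Proof.** In this proof $c$ is fixed, and expectations refer to the rounding. Start from $x=x^0$, and let $J$ be the set of fractional components of $x$.

If $|J|>2m$, the vectors $u$ supported on $J$ with $Au=0$ form a subspace of dimension at least $|J|/2$. The trace of the quadratic form $M$ on this subspace is at most $\tau^2|J|$. The subspace therefore contains a unit vector $u$ with $uMu\le2\tau^2$. Move $x$ to one of the two endpoints of $(x+\mathbb Ru)\cap[0,1]^n$, with probabilities that preserve its mean. At least one more component becomes integer. The function

$$\Psi(x)=\|x-x^0\|_M^2+2\tau^2\sum_ix_i(1-x_i)$$

is concave along $u$, so its expectation does not increase.

Repeat until $|J|\le2m$. The final point satisfies $Ax=Ax^0$, $Ex=x^0$ and

$$E\|x-x^0\|_M^2\le\Psi(x^0)\le\tau^2k/2.$$

By (14), some outcome has $cx+R(x)\le z_0+\tau\sqrt k$. Round its fractional components down. The result belongs to $X$, and each of these at most $2m$ changes increases $cx+R(x)$ by at most $1+\tau$. The conclusion follows from (3). ■

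When $T$ is random, $k$ can be as large as $n$ for particular costs. The next proof shows that a large set of fractional components forces the corresponding costs into a set of small volume.

**Proposition 7.** Under Assumptions 1 to 3, with fixed complete recourse and a first stage of the form (15),

$$E\,N_{\rm node}\le1+(2n+2)^{m+1}\exp\Big(4\pi\sqrt{n\phi\gamma'}+70\big((m+1)n\phi\tau\big)^{2/3}\Big),$$

where $\gamma'=\gamma+3m(1+\tau)$ and $\gamma=\kappa E_\xi\|q\|$. In particular, $E\,N_{\rm node}=\exp(O(n^{2/3}))$ when $m$, $\phi$, $\gamma$ and $\tau$ are bounded.

**Proof.** *(a) Optimality conditions.* For $I\subseteq\{1,\dots,n\}$, let $\mathcal E_I$ be the event that

$$cu\le\|u\|_M\quad\text{for all }u\text{ supported on }I\text{ with }Au=0.$$

This event depends only on $c_I$. It occurs if $I$ is the set of fractional components of a point $x^0$ attaining $z_0$. Indeed, $x^0-tu$ is then feasible for small $t>0$, and by (14) its value is at most $z_0-t\,cu+t\|u\|_M$. From (12) and Proposition 6,

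$$N_{\rm node}\le1+2n\sum_I\mathbf 1\{\mathcal E_I\}\,S_{G_{|I|}}(c).\tag{16}$$

*(b) The probability of $\mathcal E_I$.* Put $\sigma=(m+1)\tau$. Among the columns of $A$ indexed by $I$, choose a basis $B\subseteq I$ of their span whose parallelepiped has the largest volume. Then $|B|\le m$. Let $d=|I\setminus B|$.

By Cramer's rule, each $j\in I\setminus B$ has a representation $A_j=\sum_{i\in B}\alpha_{ij}A_i$ with $|\alpha_{ij}|\le1$. With $e_i$ denoting the unit vectors, the vector $u^j=e_j-\sum_{i\in B}\alpha_{ij}e_i$ satisfies $Au^j=0$ and $\|u^j\|_M\le\sigma$.

Suppose that $d\ge1$. Given $c_B$, the vector $(cu^j)_{j\in I\setminus B}$ has density at most $\phi^d$. On $\mathcal E_I$, it belongs to the compact convex set with support function $t\mapsto\|\sum_jt_ju^j\|_M$. The mean square of this function on the unit sphere of $\mathbb R^d$ is $d^{-1}\sum_j\|u^j\|_M^2\le\sigma^2$.

Urysohn's inequality (see Schneider, 2014) states that a compact convex set whose support function has spherical mean at most $\sigma$ has no more volume than a ball of radius $\sigma$. That volume is at most $(\sigma\sqrt{2\pi e/d})^d$. Hence

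$$P(\mathcal E_I)\le\big(5\phi\sigma/\sqrt d\big)^d,\tag{17}$$

where the right-hand side is read as 1 for $d=0$.

*(c) Conditioning on $c_I$.* Divide a separated subset of (8) into at most $2^{|I|}$ classes, according to which components in $I$ are smaller than $1/2$. Within a class, any two points differ by 1 in a coordinate outside $I$. Their projections on these coordinates are therefore separated. They also belong to the set (8) formed with the remaining costs and the function

$$x'\mapsto\min_{x_I}\{c_Ix_I+F(x_I,x')\}.$$

Given $c_I$, this is a fixed lower semicontinuous function. Proposition 3 thus gives

$$E\big[S_G(c)\mid c_I\big]\le2^{|I|}\exp\big(4\pi\sqrt{n\phi G}\big).\tag{18}$$

*(d) Summation.* Put $\Delta=(n\phi\sigma)^{2/3}$. Since $|I|\le d+m$, we have $G_{|I|}\le\gamma'+\tau\sqrt d$. Also,

$$\sqrt{n\phi\tau\sqrt d}\le\Delta^{3/4}d^{1/4}\le(3\Delta+d)/4.$$

At most $(n+1)^m\binom nd$ sets $I$ have a given value of $d$. By (17) and (18), the expectation of the sum in (16) is at most

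$$(2n+2)^m\exp\big(4\pi\sqrt{n\phi\gamma'}+3\pi\Delta\big)\sum_{d=0}^n\binom nd\Big(\frac{10e^\pi\phi\sigma}{\sqrt d}\Big)^d.$$

We have $\binom nd\le n^d/d!$, $d^d\ge d!$ and $(10e^\pi)^{2/3}<38$. The last sum is therefore at most

$$\sum_{d\ge0}\Big(\frac{(38\Delta)^d}{d!}\Big)^{3/2}\le\Big(\sum_{d\ge0}\frac{(38\Delta)^d}{d!}\Big)^{3/2}=e^{57\Delta}.$$

Since $57+3\pi<70$, the result follows. ■

## 6. Examples

Both examples have $\overline X=[0,1]^n$ and complete recourse with a single second-stage row. In both, $R$ is the continuous relaxation and $L=0$.

For the first, let $\gamma>0$ and

$$Q(x)=\min\Big\{2\gamma(y^++y^-)\ \Big|\ y^0+y^+-y^-=\tfrac12-\sum_ix_i,\ \ y^0\in\mathbb Z,\ \ y^+,y^-\ge0\Big\}.$$

Then $R=0$, while $Q=\gamma$ at every binary point. Let the costs be independent and uniform on $[-1/(2\phi),1/(2\phi)]$.

**Proposition 8.** In this example, the first inequality in (7) is an equality if $2\phi\gamma\le1$. If $2\phi\gamma\le n$, then

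$$E\,N_{\rm cut}\ge2^{\sqrt{2n\phi\gamma}-2}.$$

Moreover, consider any algorithm that accesses $Q$ only by evaluation at binary points, and that solves (1) for every function $Q$ with $0\le Q\le\gamma$. On this example, it almost surely makes at least $N_{\rm cut}-1$ evaluations.

**Proof.** Let $x^0$ minimize $cx$, so that $z^*=cx^0+\gamma$. As long as a binary point $x$ with $cx<z^*$ has not been evaluated, $(x,0)$ satisfies all cuts, and the method cannot stop. Together with (6), this shows that almost surely

$$N_{\rm cut}=\Big|\Big\{I\ \Big|\ \sum_{i\in I}|c_i|<\gamma\Big\}\Big|.$$

Here $I$ is the set of components in which $x$ differs from $x^0$.

The variables $2\phi|c_i|$ are uniform on $[0,1]$. Put $s=2\phi\gamma$. If $s\le1$, the sum of $k$ of them is below $s$ with probability $s^k/k!$, which gives equality in (7).

If $s\le n$, put $t=\sqrt{s/n}$. The number of these variables below $t$ is binomial with mean $nt$, and is at least $\lfloor nt\rfloor$ with probability at least $1/2$. Every subset of $\lfloor nt\rfloor$ such indices is counted in $N_{\rm cut}$, because $nt^2=s$. Thus $E\,N_{\rm cut}\ge2^{\lfloor\sqrt{ns}\rfloor-1}$.

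Finally, $x^0$ is almost surely the unique optimum. Suppose that an algorithm returns it without evaluating some $x\ne x^0$ with $cx<z^*$. Replacing $Q(x)$ by 0 leaves the run unchanged and makes its answer wrong. ■

For the unperturbed costs $c=0$, the same argument shows that the method evaluates all $2^n$ solutions, and that any such algorithm evaluates at least $2^n-1$. Some assumption on the costs is therefore necessary.

For the second example, let $T$ be a row of independent normal variables with mean 0 and variance $\pi/2$, and let

$$Q(x)=R(x)=E_\xi\min\{y^++y^-\mid y^+-y^-=-Tx,\ y^+,y^-\ge0\}=\|x\|.$$

For large $n$, let the costs be independent and uniform on $[-\varepsilon,1-\varepsilon]$, where $\varepsilon=1.8^{2/3}n^{-1/3}$. The hypotheses of Proposition 7 hold with $m=0$ and $\phi=1$, and with $\gamma$ and $\tau$ independent of $n$.

**Proposition 9.** In this example, with probability tending to 1, every branching rule gives $N_{\rm node}=\exp(\Omega(n^{2/3}))$.

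**Proof.** Below, $o(1)$ denotes terms tending to zero in probability. Let $J=\{i\mid c_i<0\}$ and $k=|J|$. Then $k=(1+o(1))\varepsilon n$ and $\varepsilon\sqrt k=1.8+o(1)$. Given $J$, the numbers $a_i=-c_i/\varepsilon$, $i\in J$, are independent and uniform on $[0,1]$.

By the Glivenko–Cantelli theorem, the sum of the $tk$ largest $a_i$ is $k(t-t^2/2+o(1))$, uniformly over $t\in\{0,1/k,\dots,1\}$. A binary point with $tk$ ones in $J$ therefore has value at least

$$\sqrt k\,\big(\sqrt t-1.8\,(t-t^2/2)+o(1)\big).$$

Since $\sqrt t\,(1-t/2)\le(2/3)^{3/2}<1/1.8$, we have $z^*>-0.01\sqrt k$ with probability tending to 1.

Now let $x^0_i=a_i$ for $i\in J$, and $x^0_i=0$ otherwise. As $\sum_{i\in J}a_i^2=k(1/3+o(1))$,

$$cx^0+R(x^0)=\sqrt k\,\big(1/\sqrt3-0.6+o(1)\big),$$

and $1/\sqrt3-0.6<-0.022$. Put $\delta=10^{-4}$. Setting at most $\delta k$ components of $x^0$ in $J$ to arbitrary binary values increases the objective by at most

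$$\sqrt{\delta k}+\varepsilon\delta k\le(0.011+o(1))\sqrt k.$$

With probability tending to 1, all points $x$ obtained in this way have value below $z^*$ and retain at least three components in $[1/3,2/3]$. They are then at $\ell_1$-distance at least 1 from every binary point, so $(x,R(x))$ satisfies every cut (4).

Consider a node that fixes at most $\delta k$ variables in $J$, and fixes no variable outside $J$ to 1. It contains one of these points. Its recorded value is always below $z^*$, so it must be branched before the method stops. Starting from the root, follow the child $x_i=0$ when the branching variable is outside $J$, and both children when it is in $J$. This reaches at least $2^{\lfloor\delta k\rfloor}$ nodes, and $k$ is of order $n^{2/3}$. ■
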